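\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\Lloc}{L^1_{\rm loc}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Monge--Amp\`ere law for the worst-case error of multi-parameter reduced order methods with random snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Lagrange and POD reduced order models for symmetric, uniformly coercive problems that depend affinely on a fixed number $p$ of parameters. The $N$ snapshot points are drawn independently from a probability density $\mu$ on $[-1,1]^p$. We prove that, almost surely, the worst-case error of the Lagrange method over all problems with a prescribed bound on the joint numerical range is $\exp(-(c(\mu)+o(1))N^{1/p})$. The constant $c(\mu)$ is determined by a complex Monge--Amp\`ere equation with right-hand side $\mu$, and a single diffusion problem attains it for every $\mu$. Exactly one density $\mu_*$ gives the same constant as the worst-case Kolmogorov $N$-width. It does so without oversampling or greedy selection. POD with $n\sim\gamma N$ modes reaches the constant of the worst-case $n$-width if $\mu\ge\gamma\mu_*$, and misses it if $\mu\le\gamma'\mu_*$ on some open set with $\gamma'<\gamma$. In particular, a fixed oversampling factor suffices for Chebyshev sampling but not for uniform sampling.
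\end{abstract}

\section{Introduction}

Many tasks in design, parameter identification and uncertainty quantification call for the solution of one elliptic equation at a large number of parameter values. A reduced order model (ROM) lowers the cost by Galerkin projection onto a small subspace. The Lagrange method uses the span of $N$ precomputed solutions, called snapshots. Proper orthogonal decomposition (POD) compresses this span to $n$ dominant directions. In both cases one has to decide where to compute the snapshots, and one would like to know what accuracy that decision will give.

Hannukainen and Toresen \cite{HT} bound the errors of both methods in terms of the snapshot points for a problem with one parameter, and leave higher parameter dimensions open. With $p$ parameters, errors of the form $\exp(-cN^{1/p})$ are known for greedy points \cite{Binev,DPW} and for uniformly distributed random points \cite{LWZ}. These results do not identify $c$. The constant matters, since the number of snapshots needed for a given accuracy is proportional to $c^{-p}$. Without it, one cannot compare sampling distributions with each other or with the best possible subspace.

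This paper determines the constant for independent snapshot points. We fix $p$ and consider the class of symmetric affine problems on $Y=[-1,1]^p$ whose joint numerical range lies in a given convex set. Their solutions extend holomorphically to an explicit domain $\Omega\subset\CC^p$. Let the points have a distribution $\mu$ that vanishes on pluripolar sets, for instance any distribution with a density. Let $\phi_\mu$ be the plurisubharmonic solution of the complex Monge--Amp\`ere equation
\begin{equation}\label{eq:MA}
(dd^c\phi_\mu)^p=\mu\quad\text{in }\Omega
\end{equation}
with zero boundary values in the sense of Cegrell. We prove that the following statements hold almost surely as $N\to\infty$.
\begin{enumerate}
\item The worst-case error of the Lagrange ROM over the class is
\[
\exp\Big(\big(\max_Y\phi_\mu+o(1)\big)\,(p!\,N)^{1/p}\Big).
\]
One layered diffusion problem attains this rate for every $\mu$. For that problem, $\phi_\mu(y)$ also describes the error as a function of $y$, in the sense of convergence in measure (Theorem~\ref{thm:lagrange}).
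\item Exactly one such distribution, $\mu_*$, gives the constant of the worst-case Kolmogorov $N$-width. It depends only on the class, and its density is comparable to the Chebyshev density. The uniform distribution is never optimal (Theorem~\ref{thm:optimal}).
\item POD with $n\sim\gamma N$ modes, $0<\gamma\le1$, reaches the constant of the worst-case $n$-width if $\mu\ge\gamma\mu_*$. It fails to do so if $\mu\le\gamma'\mu_*$ on some open set with $\gamma'<\gamma$ (Theorem~\ref{thm:pod}).
\end{enumerate}
The results are asymptotic and give no rate for the $o(1)$ term. Individual problems in the class may converge faster.

For $p=1$, equation \eqref{eq:MA} is linear and $\phi_\mu$ is a Green potential. The error is then governed by a Blaschke product, and only the limit distribution of the points matters. For $p\ge2$ there is no such product, and point sets with the same limit distribution can have different rates (Remark~\ref{rem:grid}). We therefore study the limits of the scaled logarithm of the error. A dimension count shows that, for the extremal problem, the Monge--Amp\`ere measure of any limit has mass at most one. The main step is to show that independence of the points forces this measure to dominate $\mu$. The two inequalities together give \eqref{eq:MA}. This part of the analysis concerns general holomorphic maps and does not involve ROMs.

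The closest earlier work in complex analysis is the solution of Kolmogorov's problem on the widths of classes of bounded holomorphic functions, due to Zakharyuta and Nivoche \cite{Zak,Niv}. The constant of the best subspace in (ii) is theirs. We show that it also governs affine coercive problems and that independent point samples attain it. Our use of concentration operators goes back to Landau \cite{Landau}, and Bandtlow and Nivoche \cite{BN} applied such operators to Kolmogorov's problem. Monge--Amp\`ere measures are also known to describe Fekete points \cite{BBW} and certain repulsive point processes \cite{Berman}. We know of no earlier determination of the exact rate for independent points when $p\ge2$.

Section~\ref{sec:model} introduces the model problem, and Section~\ref{sec:review} recalls the methods and the known estimates. Section~\ref{sec:approx} proves the limit theorem for holomorphic maps. Section~\ref{sec:error} derives the results for the two ROMs. The facts from pluripotential theory that we use are stated in Appendix~\ref{sec:app} and cited as (A1)--(A7).

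\section{Model problem}\label{sec:model}

Let $H$ be a real Hilbert space with inner product $a_0$ and norm $\|\cdot\|$. For $y\in Y=[-1,1]^p$, we seek $x(y)\in H$ such that
\begin{equation}\label{eq:problem}
a(y;x(y),v):=a_0(x(y),v)+\sum_{j=1}^p y_j\,a_j(x(y),v)=L(v)\quad\text{for all }v\in H.
\end{equation}
Fix $0<r<1$ and a compact convex set $\Lambda\subset\R^p$ with nonempty interior such that
\[
0\in\Lambda\subset\{\lambda:\ |\lambda_1|+\dots+|\lambda_p|\le1-r\}.
\]

\begin{assumption}\label{ass:problem}
The bilinear forms $a_j$ are bounded and symmetric, $\|L\|\le1$, and
\[
(a_1(v,v),\dots,a_p(v,v))\in\Lambda\quad\text{whenever }\|v\|=1.
\]
\end{assumption}

Throughout, \emph{worst case} means the supremum over all spaces $H$ and all problems satisfying this assumption. The assumption implies
\begin{equation}\label{eq:coercive}
r\|v\|^2\le a(y;v,v)\le(2-r)\|v\|^2\quad\text{for }y\in Y,
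\end{equation}
and for the largest admissible $\Lambda$ the condition on the forms is equivalent to \eqref{eq:coercive}. The setting of \cite{HT} is $p=1$ and $\Lambda=[0,1-r]$. Conductivity problems with $p$ disjoint inclusions are covered by the simplex with vertices $0$ and $(1-r)e_j$, $j=1,\dots,p$.

\subsection{Finite element discretization}

Assumption~\ref{ass:problem} is preserved when $H$ is replaced by a closed subspace. All our upper bounds therefore apply to conforming finite element discretizations, uniformly in the mesh. The lower bounds are realized by an undiscretized problem, which we describe next.

\subsection{Solution formula and holomorphic extension}

Let $D=(0,1)^d$, and let $H$ consist of the functions in $H^1(D)$ that vanish on the face $\xi_1=0$. Choose a measurable map $\theta:(0,1)\to\Lambda$ that carries Lebesgue measure to the uniform distribution on $\Lambda$. The \emph{layered problem} is given by
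\[
a(y;w,v)=\int_D(1+\theta(\xi_1)\cdot y)\,\nabla w\cdot\nabla v\,d\xi,\qquad L(v)=\int_D\partial_1v\,d\xi .
\]
It satisfies Assumption~\ref{ass:problem}. Its solution depends only on $\xi_1$ and has derivative $(1+\theta(\xi_1)\cdot y)^{-1}$. Up to a linear isometry, the solution map is therefore
\begin{equation}\label{eq:layered}
x(y)=\big(\lambda\mapsto(1+\lambda\cdot y)^{-1}\big)\in L^2(\Lambda).
\end{equation}

For complex parameters we complexify $H$. This does not change the distance from a real vector to a real subspace. Write $\lambda\cdot z=\sum_j\lambda_jz_j$ and define
\[
\Omega_\Lambda=\{z\in\CC^p:\ 1+\lambda\cdot z\ne0\text{ for all }\lambda\in\Lambda\}.
\]
A domain is \emph{hyperconvex} if it carries a continuous plurisubharmonic (psh) function $\rho<0$ whose sublevel sets $\{\rho\le-\varepsilon\}$, $\varepsilon>0$, are compact.

\begin{lemma}\label{lem:domain}
The set $\Omega_\Lambda$ contains $Y$ and is biholomorphic to a bounded hyperconvex domain. Under Assumption~\ref{ass:problem}, the solution map extends holomorphically to $\Omega_\Lambda$, and
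\[
\|x(z)\|\le\max_{\lambda\in\Lambda}|1+\lambda\cdot z|^{-1}.
\]
\end{lemma}

\begin{proof}
The set is open and contains $Y$. Since $\Lambda$ is convex and contains $0$, the set is star-shaped, and $z\in\Omega_\Lambda$ if and only if $\lambda\cdot z\notin(-\infty,-1]$ for all $\lambda\in\Lambda$. Let $\omega$ map $\CC\setminus(-\infty,-1]$ conformally onto the unit disc, and choose linearly independent $\lambda^1,\dots,\lambda^p\in\Lambda$. Then $z\mapsto(\omega(\lambda^j\cdot z))_{j=1}^p$ is a holomorphic injection into the polydisc. The function $\rho(z)=\max_{\lambda\in\Lambda}|\omega(\lambda\cdot z)|-1$ is continuous, psh and negative. Its sublevel sets $\{\rho\le-\varepsilon\}$ are closed and bounded in $\CC^p$.

For a complex unit vector $v$, splitting into real and imaginary parts shows that $\lambda=(a_j(v,\bar v))_j$ lies in $\Lambda$. As $a(z;v,\bar v)=1+\lambda\cdot z$, the Lax--Milgram theorem gives invertibility and the bound. The inverse of an affine operator function is holomorphic.
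\end{proof}

\section{Review of subspace methods}\label{sec:review}

\subsection{Subspace methods}

Let $\tilde x(y)$ be the Galerkin solution of \eqref{eq:problem} in a finite-dimensional subspace $V\subset H$. By \eqref{eq:coercive},
\begin{equation}\label{eq:cea}
\dist(x(y),V)\le\|x(y)-\tilde x(y)\|\le\sqrt{(2-r)/r}\;\dist(x(y),V).
\end{equation}
Hence it is enough to study distances. The benchmark is the Kolmogorov width
\[
d_N(x)=\inf_{\dim V\le N}\ \max_{y\in Y}\dist(x(y),V).
\]

\subsection{Lagrange subspace method}

The Lagrange method uses $V_N=\spn\{x(y_1),\dots,x(y_N)\}$. For one parameter, exponential convergence with logarithmically spaced points was proved in \cite{MPT}. The estimates of \cite{HT} rest on a Marcinkiewicz--Zygmund condition. They are exponential in $N$ for Gauss points and exponential in $\sqrt N$ for equidistant points. Estimates by Blaschke products and logarithmic potentials are classical in one variable \cite{FM}. They have been used for rational Krylov spaces \cite{BR} and for snapshots of eigenvectors \cite{HN}.

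For several parameters and independent uniform points, Li, Wang and Zhang \cite[Thm.~3.1]{LWZ} prove the bound $C\exp(-cN^{1/p})$ with high probability, for some $c>0$. One can also build an element of $V_N$ by polynomial least squares, with the sampling densities of \cite{CM,NJZ}. The stability estimates for that approach require oversampling. Even oversampling by a constant factor $A$ divides the resulting constant $c$ by $A^{1/p}$.

\subsection{Proper orthogonal decomposition}

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the snapshot operator $[x(y_1),\dots,x(y_N)]:\R^N\to H$, extended by zeros. The space $V_{\rm POD}$ is spanned by the left singular vectors belonging to the nonzero values among $\sigma_1,\dots,\sigma_n$, see \cite{KV}. The optimality of the truncated singular value decomposition gives
\begin{equation}\label{eq:pod}
\max_{i\le N}\dist(x(y_i),V_{\rm POD})\le\sigma_{n+1}\le\sqrt N\max_{i\le N}\dist(x(y_i),V)
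\end{equation}
for every real or complex subspace $V$ of dimension at most $n$. The difficulty is to pass from the snapshot points to all of $Y$.

\subsection{Greedy method}

If $d_N(x)\le C\exp(-cN^{1/p})$, the standard estimates for the greedy method give a bound of the same form with a smaller constant $c$ \cite{Binev,DPW}. Random training sets are analysed in \cite{CDDN}. It is also known that the best choice of $N$ snapshots has error at most $(N+1)d_N(x)$ \cite[Thm.~4.1]{Binev}, see also \cite{NU}. In these results the points are adapted to the individual problem. The points studied below are chosen before any problem is solved.

\section{Approximation from the snapshot subspace}\label{sec:approx}

This section does not use the model problem. All Hilbert spaces in it are complex.

\begin{assumption}\label{ass:sampling}
The domain $\Omega\subset\CC^p$ is biholomorphic to a bounded hyperconvex domain. The points $y_1,y_2,\dots$ are independent, and their common distribution $\mu$ is a probability measure on $\Omega$ that vanishes on pluripolar sets.
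\end{assumption}

If $Y\subset\Omega$, every probability density on $Y$ is admissible by (A7). We write $\MA(u)=(dd^cu)^p$ with $dd^c=\frac i\pi\partial\bar\partial$, so that $\MA(\log|z|)=\delta_0$. We also write $\mass(u)=\MA(u)(\Omega)$. By (A5), equation \eqref{eq:MA} has a unique solution $\phi_\mu$ in Cegrell's class $\mathcal F$. The natural scale for the logarithm of the error is
\[
k=k_N=(p!\,N)^{1/p}.
\]

Fix a bounded hyperconvex model of $\Omega$. Let $A^2(\Omega)$ be the space of holomorphic functions that are square integrable in that model. Lower bounds for the error can hold only for maps that generate sufficiently many holomorphic functions.

\begin{definition}\label{def:full}
A holomorphic map $x:\Omega\to H$ is \emph{full} if, for every compact $K\subset\Omega$ and $\varepsilon>0$, there is a constant $C$ with the following property. For each $t\ge1$ there is a linear map $R_t:A^2(\Omega)\to H'$ such that
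\[
\|R_tf\|\le Ct^{\varepsilon}\|f\|_{A^2},\qquad
\max_{z\in K}|f(z)-(R_tf)(x(z))|\le t^{-1}\|f\|_{A^2}.
\]
\end{definition}

If $(f_j)$ is an orthonormal basis of $A^2(\Omega)$, then the \emph{Bergman map} $z\mapsto(f_j(z))_j\in\ell^2$ is full. Indeed, one can take for $R_tf$ the coefficient sequence of $f$.

Lemma~\ref{lem:upper} bounds the Monge--Amp\`ere mass of a limiting error from above, for arbitrary subspaces. Lemmas~\ref{lem:compression} and~\ref{lem:local} give a local stability estimate for random points, and Lemma~\ref{lem:lower} turns it into a lower bound for the Monge--Amp\`ere measure. Theorem~\ref{thm:limit} combines the two bounds.

\subsection{Arbitrary subspaces}

\begin{lemma}\label{lem:upper}
Let $\Omega$ be as in Assumption~\ref{ass:sampling}, and let $x$ be full. Let $W_N$ be subspaces with $\limsup\dim W_N/N\le\gamma<\infty$, and put $u_N=k_N^{-1}\log\dist(x(\cdot),W_N)$. Then every subsequence of $(u_N)$ has a further subsequence that converges in $\Lloc(\Omega)$ to some $u\in\mathcal F$ with $\mass(u)\le\gamma$.
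\end{lemma}

\begin{proof}
We work in the bounded model. The distance is the norm of a holomorphic map and is at most $\|x(z)\|$. By (A1), we may therefore assume that $u_N\to u$, where $u\le0$ is psh or $u\equiv-\infty$.

Let $\psi$ be smooth and strictly psh on $\Omega$, with $-A\le\psi\le0$. We claim that
\begin{equation}\label{eq:count}
\MA(\psi)(K)\le\gamma\quad\text{for every compact }K\subset\{u<\psi\}.
\end{equation}
By (A1), there is $\delta\in(0,1)$ such that $u_N\le\psi-2\delta$ on $K$ for large $N$. Equip $A^2(\Omega)$ with the norm $\|f\|_k^2=\int|f|^2e^{-2k\psi}$, which dominates $\|f\|_{A^2}^2$. Apply Definition~\ref{def:full} with $t=e^{(A+1)k}$ and $\varepsilon=\delta/(A+1)$. The closed subspace
\[
S=\{f:\ R_tf\text{ vanishes on }W_N\}
\]
has codimension at most $\dim W_N$. If $f\in S$ and $\|f\|_k\le1$, then on $K$
\[
|f|\le Ce^{\delta k}e^{ku_N}+e^{-(A+1)k}\le(C+1)\,e^{k(\psi-\delta)} .
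\]
Let $b_k$ be the Bergman function of Lemma~\ref{lem:bergman}. It is the sum of the corresponding functions for $S$ and $S^\perp$. The first is $O(e^{-2\delta k})$ on $K$, and the integral of the second over $\Omega$ equals $\dim S^\perp$. Hence
\[
\int_Kb_k\le\dim W_N+o(1).
\]
By Lemma~\ref{lem:bergman}, the left-hand side is $N(\MA(\psi)(K)+o(1))$. This proves \eqref{eq:count}.

Taking for $\psi$ a large multiple of $|z|^2-\sup_\Omega|z|^2$ excludes $u\equiv-\infty$. Now let $v\in\mathcal E_0$ be continuous, with $v\ge u$ and $v\not\equiv0$. Then $v<0$, so $u<sv$ on $\Omega$ for every $s\in(0,1)$. By Richberg's theorem, see (A4), $sv$ is a uniform limit of smooth strictly psh functions $\psi_j\le0$. The closure of any open set $U\Subset\Omega$ lies in $\{u<\psi_j\}$ for large $j$. Thus \eqref{eq:count} and (A2) give $s^p\MA(v)(U)\le\gamma$, and so $\mass(v)\le\gamma$. By (A4), $u$ is a decreasing limit of continuous functions in $\mathcal E_0$. It follows that $u\in\mathcal F$ and $\mass(u)\le\gamma$.
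\end{proof}

\subsection{Random snapshot point sets}

The next lemma takes the place of a Marcinkiewicz--Zygmund inequality. Its conclusion holds only on a set of fixed positive measure, but it applies with any oversampling ratio greater than one. The proof combines a maximal volume basis with the sample compression argument of Littlestone and Warmuth, see \cite{FW}.

\begin{lemma}\label{lem:compression}
Let $z_1,\dots,z_M$ be independent with distribution $\nu$, and let $0<\eta<1$. Let $E$ be a fixed space of measurable functions with $\dim E\le(1-\eta)M$. With probability at least $1-2^{-M}$, there is a set $S$ with $\nu(S)\ge4^{-1/\eta}$ such that
\[
|g(z)|\le M\max_{i\le M}|g(z_i)|\quad\text{for all }g\in E\text{ and }z\in S.
\]
\end{lemma}

\begin{proof}
Let $v(z)$ be the vector of values of a basis of $E$ at $z$. For $I\subset\{1,\dots,M\}$ with $|I|\le\dim E$, put
\[
S_I=\Big\{z:\ v(z)=\sum_{i\in I}\alpha_iv(z_i)\text{ for some }|\alpha_i|\le1\Big\}.
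\]
The asserted inequality holds on each $S_I$. Among the vectors $v(z_i)$, choose a basis of their span with maximal volume. By Cramer's rule, the corresponding set $S_I$ contains all the points $z_i$.

For a fixed $I$, the set $S_I$ is independent of the points with $i\notin I$. The probability that it has measure less than $4^{-1/\eta}$ and contains all those points is at most $4^{-(M-|I|)/\eta}\le4^{-M}$. There are at most $2^M$ sets $I$.
\end{proof}

\begin{lemma}\label{lem:local}
Let Assumption~\ref{ass:sampling} hold. Let $B\Subset B'\Subset\Omega$ be open balls, let $\psi$ be smooth and strictly psh near $\overline{B'}$, and let $\tau\in\R$ and $0<\eta<1$. Suppose that
\begin{equation}\label{eq:surplus}
\MA(\psi)(B)<(1-\eta)\mu(B).
\end{equation}
Then, almost surely, for all large $N$ there is a set $S_N\subset B$ with $\mu(S_N)\ge4^{-1/\eta}\mu(B)$ and the following property. Every Hilbert space valued holomorphic map $F$ on $\Omega$ with
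\[
\|F\|\le e^{k\psi}\ \text{ on }B'\setminus B,\qquad\max_{i\le N}\|F(y_i)\|\le e^{-k\tau}
\]
satisfies $\|F\|\le N^2e^{k\max(\psi,-\tau)}$ on $S_N$.
\end{lemma}

\begin{proof}
Consider the holomorphic functions on $B'$ with finite norm $\|f\|_k^2=\int_{B'}|f|^2e^{-2k\psi}$. Define the operator $0\le T\le I$ on this space by $(Tf,f)_k=\int_B|f|^2e^{-2k\psi}$. By Lemma~\ref{lem:bergman},
\[
\operatorname{tr}T=\int_Bb_k=N(\MA(\psi)(B)+o(1)),\qquad b_k\le CN\ \text{ on }B.
\]
Choose $s\in(0,1)$ with $\MA(\psi)(B)<s(1-\eta)\mu(B)$. Let $E_N$ be spanned by the eigenfunctions of $T$ with eigenvalue greater than $s$. This space is deterministic, and $\dim E_N\le s^{-1}\operatorname{tr}T$.

Let $M$ be the number of indices $i\le N$ with $y_i\in B$. Almost surely $M/N\to\mu(B)$, so eventually $\dim E_N\le(1-\eta)M$ and $M\ge\mu(B)N/2$. Given the set of these indices, the corresponding points are independent with distribution $\mu|_B/\mu(B)$. Put $w=e^{k\max(\psi,-\tau)}$ and apply Lemma~\ref{lem:compression} to the space $w^{-1}E_N$. By the Borel--Cantelli lemma, almost surely for all large $N$ we obtain a set $S_N$ of the required measure such that
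\begin{equation}\label{eq:norming}
\sup_{S_N}\frac{|g|}{w}\le N\max_{i\le N,\ y_i\in B}\frac{|g(y_i)|}{w(y_i)}\quad\text{for all }g\in E_N.
\end{equation}

Let $f=\ell\circ F$, where $\ell$ is a functional of norm one. Let $g$ be the orthogonal projection of $f$ onto $E_N$. Then
\[
(1-s)\|f-g\|_k^2\le((I-T)f,f)_k=\int_{B'\setminus B}|f|^2e^{-2k\psi}\le\operatorname{vol}(B').
\]
Hence $|f-g|\le C\sqrt N\,e^{k\psi}$ on $B$, with $C$ independent of $F$ and $N$. It follows that $|g|\le C\sqrt N\,w$ at the sample points in $B$. By \eqref{eq:norming}, $|f|\le CN^{3/2}w$ on $S_N$. Take the supremum over $\ell$.
\end{proof}

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{ass:sampling}, there is an event of probability one on which the following holds. Let $\tau>0$, and let $F_N$ be any Hilbert space valued holomorphic maps on $\Omega$ such that, along a subsequence,
\[
u_N:=k_N^{-1}\log\|F_N\|\to u\ \text{ in }\Lloc(\Omega),\qquad\limsup\max_{i\le N}u_N(y_i)\le-\tau,
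\]
with $u$ psh. Then
\[
\MA(\max(u,-\tau))\ge\mathbf 1_{\{u>-\tau\}}\,\mu .
\]
\end{lemma}

\begin{proof}
Consider all data in Lemma~\ref{lem:local} for which the balls have rational centres and radii, the two numbers are rational, and $\psi$ is a polynomial in the real coordinates with rational coefficients. There are countably many such data. We work on the event where the conclusion of that lemma holds for all of them.

Put $v=\max(u,-\tau)$ and $U=\{u>-\tau\}$, and suppose that the claim fails. By the Besicovitch differentiation theorem, there is a point $a$ at which $U$ has $\mu$-density one and the derivative of $\MA(v)$ with respect to $\mu$ is less than $1-\eta$, for some rational $\eta\in(0,1)$. Put $\beta=4^{-1/\eta}$. We can then choose a ball $B_0=B(a,\varrho)$ with $B(a,3\varrho)\Subset\Omega$ and $\mu(\partial B_0)=0$ such that
\[
\MA(v)(\overline{B_0})<(1-\eta)\mu(B_0),\qquad\mu(B_0\setminus U)<\beta\mu(B_0).
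\]

We construct a weight that lies above $u$ outside $B_0$ and below $u$ on most of $B_0$. Let $q(z)=|z-a|^2-\varrho^2$. By multilinearity, the first inequality remains true for $v+\varepsilon q$ if $\varepsilon>0$ is small. Let $v_j$ be smooth psh functions decreasing to $v$ near $\overline{B(a,3\varrho)}$, and put $\psi_j=v_j+\varepsilon q$. By (A2), the first inequality holds for $\psi_j$ when $j$ is large. On $B_0\cap U$ we have
\[
\max(\psi_j,-\tau)\downarrow\max(u+\varepsilon q,-\tau)<u .
\]
Thus, for large $j$ and small $\delta>0$,
\[
\mu\big(\{z\in\overline{B_0}:\ u\le\max(\psi_j,-\tau)+3\delta\}\big)<\beta\mu(B_0).
\]

Choose rational balls with $\overline{B_0}\subset B\Subset B'\subset B(a,3\varrho)$. Take $B$ so close to $B_0$ that both strict inequalities for $\psi_j$ hold with $B$ in place of $B_0$ and $\overline{B_0}$. On $\overline{B'}\setminus B$, the difference $\psi_j-u\ge\varepsilon q$ has a positive lower bound. Approximate $\psi_j$ in $C^2(\overline{B'})$ by a rational polynomial $\psi$, and approximate $\tau$ from below by a rational $\tau_0$. If the approximations are close enough, then $\psi$ is strictly psh, \eqref{eq:surplus} holds, $u<\psi$ on $\overline{B'}\setminus B$, and
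\begin{equation}\label{eq:small}
\mu\big(\{z\in B:\ u\le\max(\psi,-\tau_0)+2\delta\}\big)<\beta\mu(B).
\end{equation}

By (A1), the maps $F_N$ satisfy the hypotheses of Lemma~\ref{lem:local}, with $\tau_0$, for large $N$ in the subsequence. Since $\log N=o(k_N)$, we obtain
\[
\max(u_N,-\tau)\le\max(\psi,-\tau_0)+\delta\ \text{ on }S_N,\qquad\mu(S_N)\ge\beta\mu(B).
\]
Together with \eqref{eq:small}, this shows that $v-\max(u_N,-\tau)>\delta$ on subsets of $B$ whose $\mu$-measure stays bounded away from zero. This contradicts Lemma~\ref{lem:measure}.
\end{proof}

\begin{theorem}\label{thm:limit}
Under Assumption~\ref{ass:sampling}, there is an event of probability one on which the following statements hold.
\begin{enumerate}
\item For every full map $x$,
\[
k_N^{-1}\log\dist\big(x(\cdot),\spn\{x(y_i)\}_{i\le N}\big)\to\phi_\mu\quad\text{in }\Lloc(\Omega).
\]
\item For every locally uniformly bounded sequence of Hilbert space valued holomorphic maps $x_N$ on $\Omega$, and every compact $K\subset\Omega$,
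\[
\limsup_{N\to\infty}k_N^{-1}\log\max_{z\in K}\dist\big(x_N(z),\spn\{x_N(y_i)\}_{i\le N}\big)\le\max_K\phi_\mu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{lem:lower}.

(i) Let $F_N(z)$ be the component of $x(z)$ orthogonal to the snapshots, so that $F_N(y_i)=0$ for $i\le N$. By Lemma~\ref{lem:upper}, every subsequence of $k_N^{-1}\log\|F_N\|$ has a limit point $u\in\mathcal F$ with $\mass(u)\le1$. Lemma~\ref{lem:lower} applies for every $\tau$. Let $\tau\to\infty$ and use (A4). Since $\{u=-\infty\}$ is pluripolar, we get $\MA(u)\ge\mu$. Comparing masses gives $\MA(u)=\mu$, and so $u=\phi_\mu$ by (A5).

(ii) Let $F_N$ be the corresponding component of $x_N$. By (A1), it suffices to show that every psh limit point $u$ of $k_N^{-1}\log\|F_N\|$ satisfies $u\le\phi_\mu$. Note that $u\le0$. Let $F_N^*$ be the corresponding component of the Bergman map. The pairs $(F_N,F_N^*)$ vanish at the sample points. By (i), their scaled logarithmic norms converge along the subsequence to $\max(u,\phi_\mu)$. By (A4), this function lies in $\mathcal F$ and has mass at most one. The argument in (i) shows that it equals $\phi_\mu$.
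\end{proof}

\section{Error analysis}\label{sec:error}

We return to the model problem and take $\Omega=\Omega_\Lambda$. We call a problem full if its solution map is full.

\begin{lemma}\label{lem:full}
The layered problem is full.
\end{lemma}

\begin{proof}
Regard $x(z)$ in \eqref{eq:layered} as a holomorphic function of $\lambda$ near $\Lambda\subset\CC^p$. We use the Martineau--Aizenberg theorem \cite[Ch.~3]{APS}. For a compact convex set $\Lambda\ni0$, it states that
\[
T\mapsto\big(z\mapsto T[x(z)]\big)
\]
is a topological isomorphism from the analytic functionals on $\Lambda$ onto the holomorphic functions on $\Omega_\Lambda$. Let $T_f$ correspond to $f\in A^2(\Omega)$. For every complex neighbourhood $W$ of $\Lambda$ and every $g$ holomorphic on $W$, we then have
\[
|T_f[g]|\le C_W\|f\|_{A^2}\sup_W|g|.
\]

Let $\Pi_m$ be the orthogonal projection of $L^2(\Lambda)$ onto the polynomials of degree at most $m$. We use two classical facts about a convex body in $\R^p$, see \cite{Lev}. First, by the Bernstein--Markov and Bernstein--Walsh inequalities, for every $\delta>0$ there is a neighbourhood $W$ such that
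\[
\sup_W|q|\le C_\delta e^{\delta m}\|q\|_{L^2(\Lambda)}\quad\text{whenever }\deg q\le m.
\]
Second, functions that are holomorphic and uniformly bounded on a fixed neighbourhood of $\Lambda$ can be approximated on $\Lambda$ by polynomials at a uniform geometric rate. Hence, for compact $K\subset\Omega$, there is $\alpha>0$ with $\|x(z)-\Pi_mx(z)\|\le Ce^{-2\alpha m}$ for all $z\in K$.

Given $\varepsilon>0$, take $\delta=\alpha\min(1,\varepsilon)$. Shrink $W$ so that it is convex and every $x(z)$ with $z\in K$ is holomorphic on it. The series $\sum_{l\ge m}(\Pi_{l+1}-\Pi_l)x(z)$ converges uniformly on $W$ and is bounded there by $Ce^{-\alpha m}$. Its sum is $x(z)-\Pi_mx(z)$ on $\Lambda$, and hence on $W$. The functional $\ell=T_f\circ\Pi_m$ on $L^2(\Lambda)$ depends linearly on $f$ and satisfies
\[
\|\ell\|\le Ce^{\delta m}\|f\|_{A^2},\qquad\max_{z\in K}|f(z)-\ell(x(z))|\le Ce^{-\alpha m}\|f\|_{A^2},
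\]
where we may assume $C\ge1$. Take $R_tf=\ell$ with $m=\lceil\alpha^{-1}\log(Ct)\rceil$.
\end{proof}

Let $h=h_Y$ be the relative extremal function of $Y$ in $\Omega$, and let $\capa(Y)=\mass(h)$ be its capacity, see (A7). Define
\begin{equation}\label{eq:star}
\mu_*=\frac{\MA(h)}{\capa(Y)},\qquad\tau_*=\capa(Y)^{-1/p},\qquad c_*=\Big(\frac{p!}{\capa(Y)}\Big)^{1/p}.
\end{equation}
Then $\phi_{\mu_*}=\tau_*h$. Let $\mu_{\rm Ch}$ be the Chebyshev distribution, with density $\prod_j\pi^{-1}(1-y_j^2)^{-1/2}$. The first part of the next lemma is known, compare \cite{BT86}. We include its short proof.

\begin{lemma}\label{lem:capacity}
\begin{enumerate}
\item There is $C$ with $C^{-1}\mu_{\rm Ch}\le\mu_*\le C\mu_{\rm Ch}$. If $K\subset Y$ is a finite union of nondegenerate closed boxes, then $h_K>-1$ on $Y\setminus K$.
\item Let $u\le0$ be psh, with $u\le-\tau<0$ almost everywhere on $Y$. Then $u\le\tau h$ on $\Omega$. If also $u\in\mathcal F$, then $\mass(u)\ge\tau^p\capa(Y)$, and equality implies $u=-\tau$ on all of $Y$.
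\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $G_K$ be the Siciak extremal function from (A7). Choose $\varepsilon>0$ with $\varepsilon G_K<1/2$ on the compact set $\{h\le-1/2\}$. The function equal to $\max(h,\varepsilon G_K-1)$ on this set, and to $h$ elsewhere, is psh and nonpositive. It equals $-1$ on $K$. Hence $h_K\ge\varepsilon G_K-1$ near $Y$, which proves the second claim. For $K=Y$ and small $\varepsilon$, (A7) also gives $h\le G_Y/\varepsilon-1$ near $Y$. Both inequalities for $h$ are equalities on $Y$. By (A2), $\varepsilon^p\mu_{\rm Ch}\le\MA(h)\le\varepsilon^{-p}\mu_{\rm Ch}$.

(ii) By (i), $u\le\tau h$ holds $\MA(h)$-almost everywhere. Applying (A3) to $\tau h$ and $\max(u,\tau h)$ gives $u\le\tau h$. The mass inequality follows from (A4).

Suppose that $\mass(u)=m:=\tau^p\capa(Y)$. Put $g=\tau h$ and $v=\max(u,2g)\in\mathcal E_0$. Then $\mass(v)\le m=\mass(g)$, and (A6) gives
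\[
\int(-v)\,(dd^cg)^p=\int(-g)\,dd^cv\wedge(dd^cg)^{p-1}\le\tau m .
\]
Since $-v\ge\tau$ on $Y$, it follows that $v=-\tau$ almost everywhere on $Y$. Upper semicontinuity gives $v\ge-\tau$ on all of $Y$. Hence $u=-\tau$ there.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:lagrange}
Let $\mu$ be a probability measure on $Y$ that vanishes on pluripolar sets, and let $y_1,y_2,\dots$ be independent with distribution $\mu$. Let $\phi_\mu\in\mathcal F$ solve \eqref{eq:MA} in $\Omega_\Lambda$, and put
\[
c(\mu)=-(p!)^{1/p}\max_Y\phi_\mu\in(0,\infty).
\]
Denote the Lagrange ROM solution by $\tilde x_N$. Then, almost surely,
\begin{equation}\label{eq:main}
\lim_{N\to\infty}N^{-1/p}\log\ \sup\ \max_{y\in Y}\|x(y)-\tilde x_N(y)\|=-c(\mu),
\end{equation}
where the supremum is over all problems satisfying Assumption~\ref{ass:problem}.

On the same event, every full problem in this class, and in particular the layered problem, has the same limit for its own error in $L^\infty(Y;H)$ and in $L^2(Y;H)$. For such a problem,
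\begin{equation}\label{eq:profile}
(p!\,N)^{-1/p}\log\|x(y)-\tilde x_N(y)\|\to\phi_\mu(y)\quad\text{in Lebesgue measure on }Y.
\end{equation}
\end{theorem}

\begin{proof}
The maximum principle gives $c(\mu)>0$, and $c(\mu)<\infty$ because $Y$ is not pluripolar. By \eqref{eq:cea}, we may replace errors by distances.

For each $N$, choose a problem whose error is at least half the supremum. The solution maps are locally uniformly bounded by Lemma~\ref{lem:domain}. Theorem~\ref{thm:limit}(ii) with $K=Y$ gives the upper bound in \eqref{eq:main}.

For a full problem, combine Theorem~\ref{thm:limit}(i) with Lemma~\ref{lem:measure}, applied to truncations from below and to Lebesgue measure on $Y$. This gives \eqref{eq:profile}. If $-\tau<\max_Y\phi_\mu$, then $\{y\in Y:\phi_\mu(y)>-\tau\}$ has positive measure by Lemma~\ref{lem:capacity}(ii). By \eqref{eq:profile}, the $L^2$ error is then at least a constant times $e^{-\tau k_N}$ for large $N$. This proves the lower bounds for full problems. The lower bound in \eqref{eq:main} follows from Lemma~\ref{lem:full}.
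\end{proof}

\begin{theorem}\label{thm:optimal}
Let $\mu_*$ and $c_*$ be as in \eqref{eq:star}. For every full problem satisfying Assumption~\ref{ass:problem},
\[
\lim_{N\to\infty}N^{-1/p}\log d_N(x)=-c_* .
\]
The worst-case width over all problems satisfying Assumption~\ref{ass:problem} has the same limit. For every $\mu$ as in Theorem~\ref{thm:lagrange}, we have $c(\mu)\le c_*$, with equality if and only if $\mu=\mu_*$.
\end{theorem}

\begin{proof}
Since $\phi_{\mu_*}=\tau_*h$, we have $c(\mu_*)=c_*$. Theorem~\ref{thm:lagrange} therefore gives the upper bounds for the widths.

Let $x$ be full. Suppose that subspaces of dimension at most $N$ approximate $x$ on $Y$ within $e^{-\tau k_N}$ for infinitely many $N$, where $\tau>0$. Lemma~\ref{lem:upper} gives a limit $u\in\mathcal F$ with $\mass(u)\le1$. By (A1), $u\le-\tau$ almost everywhere on $Y$. Lemma~\ref{lem:capacity}(ii) yields $\tau\le\tau_*$. This proves the lower bounds for the widths, and hence $c(\mu)\le c_*$.

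Suppose that $c(\mu)=c_*$. By Lemma~\ref{lem:capacity}(ii), $\phi_\mu\le\tau_*h$ with equality on $Y$. The same is true of $v=\max(\phi_\mu,-2\tau_*)$. Lemma~\ref{lem:lower}, applied to the sequence in Theorem~\ref{thm:limit}(i), gives $\MA(v)\ge\mu$. By (A2),
\[
\mu_*=\MA(\tau_*h)\ge\mathbf 1_Y\MA(v)\ge\mu .
\]
Both are probability measures, so they coincide.
\end{proof}

The density of $\mu_*$ is unbounded by Lemma~\ref{lem:capacity}(i). Thus $c(\mu)<c_*$ for every bounded density $\mu$.

\begin{remark}
For $p=1$ and $\Lambda=[0,1-r]$, the domain is a slit plane. With $s(y)=\sqrt{1+(1-r)y}$, we recover the Green potential
\[
\phi_\mu(y)=\int\log\frac{|s(y)-s(t)|}{s(y)+s(t)}\,d\mu(t),\qquad y\in[-1,1].
\]
Let $c_1$ be the value of $c_*$ in this case. For the simplex with vertices $0$ and $(1-r)e_j$ in $\R^p$, we have
\[
\tfrac12(p!)^{1/p}c_1\le c_*\le(p!)^{1/p}c_1 .
\]
Indeed, in the variables $\zeta_j=\log(1+(1-r)z_j)$, the domain lies between the product of the strips $|\operatorname{Im}\zeta_j|<\pi/2$ and the product of the strips $|\operatorname{Im}\zeta_j|<\pi$. Capacity is multiplicative on products \cite{Blocki}. By scaling and subadditivity, halving the width of a strip at most doubles the capacity of an interval.
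\end{remark}

\begin{remark}\label{rem:grid}
The proofs above apply to the projection errors of any locally uniformly bounded family of holomorphic maps that contains a full map, on any $\Omega\supset Y$ as in Assumption~\ref{ass:sampling}. For a product of $p$ Bernstein ellipses with parameter $\varrho>1$, one has $h=G_Y/\log\varrho-1$ and $\mu_*=\mu_{\rm Ch}$. Independent Chebyshev points thus give the Bergman map the error $\varrho^{-(1+o(1))(p!N)^{1/p}}$.

A tensor grid with $N=m^p$ points gives it an error of at least $c\varrho^{-m}$. To see this, take a polynomial of degree $m$ in $z_1$ that vanishes on the grid and has maximum modulus one on $Y$. It is bounded by $\varrho^m$ on $\Omega$. In this example, such grids need asymptotically at least $p!$ times as many snapshots as random points. This holds even for Chebyshev grids, which have the same limit distribution.
\end{remark}

\subsection{Error estimate for the POD method}

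When the snapshots are compressed, the distribution no longer has to equal $\mu_*$. It has to supply enough points in every part of $Y$.

\begin{theorem}\label{thm:pod}
Let $\mu$ and $(y_i)$ be as in Theorem~\ref{thm:lagrange}. Let $\tilde x_{\rm POD}$ be the POD ROM solution with $n=n(N)\le N$ modes, where $n/N\to\gamma\in(0,1]$.
\begin{enumerate}
\item If $\mu\ge\gamma\mu_*$, then almost surely
\[
\lim_{N\to\infty}n^{-1/p}\log\ \sup\ \max_{y\in Y}\|x(y)-\tilde x_{\rm POD}(y)\|=-c_*,
\]
where the supremum is over all problems satisfying Assumption~\ref{ass:problem}.
\item Suppose that $\mu\le\gamma'\mu_*$ on a nonempty open subset of $Y$, with $0<\gamma'<\gamma$. Then, almost surely, every full problem in the class satisfies
\[
\liminf_{N\to\infty}n^{-1/p}\log\max_{y\in Y}\|x(y)-\tilde x_{\rm POD}(y)\|>-c_* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use auxiliary random choices. The conclusions do not involve these choices, so they can be removed by Fubini's theorem.

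(i) The lower bound follows from Theorem~\ref{thm:optimal}. For the upper bound, mark each $y_i$ independently with probability $\gamma\frac{d\mu_*}{d\mu}(y_i)$. The marked points form an independent sequence with distribution $\mu_*$. Let $m$ be the smaller of $n$ and the number of marked points among $y_1,\dots,y_N$. Almost surely, $m/n\to1$.

Let $x_N$ be any sequence of solution maps from the class. Let $F_N$ be the component of $x_N$ orthogonal to its POD space, and put $u_N=k_m^{-1}\log\|F_N\|$. In \eqref{eq:pod}, take for $V$ the span of the first $m$ marked snapshots. Theorem~\ref{thm:lagrange} for $\mu_*$ gives
\[
\limsup\max_{i\le N}u_N(y_i)\le-\tau_* .
\]
Let $u$ be a psh limit of $u_N$ along a subsequence, on which we may assume that $m$ increases strictly. Put $v=\max(u,-\tau_*)\le0$. Lemma~\ref{lem:lower} for the marked points gives $\MA(v)\ge\mathbf 1_{\{u>-\tau_*\}}\mu_*$.

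For $0<s<1$, let $U=\{s\tau_*h<v\}$. Then $U\cap Y\subset\{u>-\tau_*\}$, and (A3) yields
\[
\mu_*(U)\le\MA(v)(U)\le\MA(s\tau_*h)(U)=s^p\mu_*(U).
\]
Thus $\mu_*(U)=0$, and (A3) gives $v\le s\tau_*h$. Letting $s\to1$, we find $u\le-\tau_*$ on $Y$. The upper bound now follows from (A1) and \eqref{eq:cea}.

(ii) Put $k=k_N$ and $\tau=\gamma^{1/p}\tau_*$. Then $c_*n^{1/p}\sim\tau k$ and $\MA(\tau h)=\gamma\mu_*$. We first show that the singular values underestimate the width: there is $\tau'>\tau$ such that
\begin{equation}\label{eq:toosmall}
\limsup k^{-1}\log\sigma_{n+1}\le-\tau' .
\end{equation}

Choose an open cube $Q\subset\R^p$ with closure in the interior of $Y$ on which $\mu\le\gamma'\mu_*$. Put $K=Y\setminus Q$. Since $h\le h_K$, (A4) and Lemma~\ref{lem:capacity}(i) give
\[
\capa(K)=\int(-h_K)\MA(h_K)\le\int(-h_K)\MA(h)<\capa(Y).
\]
Let $s=(\gamma'/\gamma)^{1/p}$, and define
\[
\psi=\tau'\big(sh+(1-s)h_K\big),\qquad\nu=\MA(\psi).
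\]
If $\tau'>\tau$ is close enough to $\tau$, then (A6) gives
\[
\beta:=\nu(\Omega)\le(\tau')^p\big(s\capa(Y)^{1/p}+(1-s)\capa(K)^{1/p}\big)^p<\gamma .
\]
Moreover, $\nu\ge\gamma'\mu_*\ge\mu|_Q$, and $\psi=-\tau'$ on $K$.

Form a new sequence of points as follows. Keep $y_i$ if it lies in $Q$. Otherwise, with probability $(\beta-\mu(Q))/(1-\mu(Q))$, replace it by an independent point drawn from the normalization of $\nu-\mu|_Q$, and else discard it. The resulting points of $\Omega$ are independent with distribution $\nu/\beta$, and $\phi_{\nu/\beta}=\beta^{-1/p}\psi$. The first $N$ steps produce $(\beta+o(1))N$ points, which is at most $n$ for large $N$. Let $V$ be the span of their snapshots. It contains $x(y_i)$ whenever $i\le N$ and $y_i\in Q$. By Theorem~\ref{thm:limit}(ii), it approximates $x$ on $K$ within $e^{-(\tau'-o(1))k}$. Now \eqref{eq:pod} gives \eqref{eq:toosmall}.

Suppose that the assertion fails for a full problem. Apply Lemma~\ref{lem:upper} to its POD spaces, along a subsequence that realizes the lower limit. We obtain $u\in\mathcal F$ with $\mass(u)\le\gamma$ and $u\le-\tau$ almost everywhere on $Y$. By Lemma~\ref{lem:capacity}(ii), $u\le\tau h$ with equality on $Y$. The same is true of $v=\max(u,-\tau')$. By \eqref{eq:pod}, \eqref{eq:toosmall} and Lemma~\ref{lem:lower}, $\MA(v)\ge\mu$. Then (A2) gives
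\[
\gamma\mu_*=\MA(\tau h)\ge\mathbf 1_Y\MA(v)\ge\mu .
\]
This forces $\gamma=1$ and $\mu=\mu_*$, which contradicts $\mu\le\gamma'\mu_*$ on $Q$.
\end{proof}

\begin{corollary}
There is $\gamma_0>0$, depending only on $\Lambda$, such that Chebyshev sampling satisfies the conclusion of Theorem~\ref{thm:pod}(i) for every $\gamma\in(0,\gamma_0]$. Every bounded density, including the uniform one, satisfies the conclusion of Theorem~\ref{thm:pod}(ii) for every $\gamma\in(0,1]$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:capacity}(i) and the fact that the Chebyshev density tends to infinity at the boundary of $Y$.
\end{proof}

\begin{remark}
Apart from its dimension, the POD space enters the proof only through \eqref{eq:pod}. Theorem~\ref{thm:pod} therefore also holds for weighted POD, as in \cite{HT,KV}, if the ratio of the largest to the smallest weight is $\exp(o(N^{1/p}))$. Such weights cannot compensate for a shortage of points. For the same reason, part (i) remains true if every snapshot is computed with an error of at most $\exp(-c_*n^{1/p})$.
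\end{remark}

\section{Conclusions}

For symmetric affine coercive problems with a fixed number of parameters, and for independent snapshot points drawn from a density, the worst-case exponential rate of the Lagrange method is determined by a complex Monge--Amp\`ere equation. One density makes $N$ random snapshots as good as the best $N$-dimensional subspace, in the worst case and to leading order in the exponent. The same density gives a local threshold for the number of snapshots that POD needs. The proofs use compactness and give no estimate at finite $N$. Such estimates, their dependence on $p$, and the exact POD rate below the threshold are not obtained here.

\begin{thebibliography}{99}

\bibitem{APS} M.~Andersson, M.~Passare and R.~Sigurdsson, \emph{Complex Convexity and Analytic Functionals}, Birkh\"auser, 2004.

\bibitem{BN} O.~F. Bandtlow and S.~Nivoche, New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces, \emph{J. Eur. Math. Soc.} 24 (2022).

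\bibitem{BR} B.~Beckermann and L.~Reichel, Error estimates and evaluation of matrix functions via the Faber transform, \emph{SIAM J. Numer. Anal.} 47 (2009).

\bibitem{BT} E.~Bedford and B.~A. Taylor, A new capacity for plurisubharmonic functions, \emph{Acta Math.} 149 (1982).

\bibitem{BT86} E.~Bedford and B.~A. Taylor, The complex equilibrium measure of a symmetric convex set in $\R^n$, \emph{Trans. Amer. Math. Soc.} 294 (1986).

\bibitem{Berman} R.~J. Berman, Large deviations for Gibbs measures with singular Hamiltonians and emergence of K\"ahler--Einstein metrics, \emph{Comm. Math. Phys.} 354 (2017).

\bibitem{BBW} R.~Berman, S.~Boucksom and D.~Witt Nystr\"om, Fekete points and convergence towards equilibrium measures on complex manifolds, \emph{Acta Math.} 207 (2011).

\bibitem{Binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova and P.~Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods, \emph{SIAM J. Math. Anal.} 43 (2011).

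\bibitem{Blocki} Z.~B{\l}ocki, Equilibrium measure of a product subset of $\CC^n$, \emph{Proc. Amer. Math. Soc.} 128 (2000).

\bibitem{Ceg} U.~Cegrell, The general definition of the complex Monge--Amp\`ere operator, \emph{Ann. Inst. Fourier} 54 (2004).

\bibitem{CDDN} A.~Cohen, W.~Dahmen, R.~DeVore and J.~Nichols, Reduced basis greedy selection using random training sets, \emph{ESAIM Math. Model. Numer. Anal.} 54 (2020).

\bibitem{CM} A.~Cohen and G.~Migliorati, Optimal weighted least-squares methods, \emph{SMAI J. Comput. Math.} 3 (2017).

\bibitem{DPW} R.~DeVore, G.~Petrova and P.~Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, \emph{Constr. Approx.} 37 (2013).

\bibitem{FM} S.~D. Fisher and C.~A. Micchelli, The $n$-width of sets of analytic functions, \emph{Duke Math. J.} 47 (1980).

\bibitem{FW} S.~Floyd and M.~Warmuth, Sample compression, learnability, and the Vapnik--Chervonenkis dimension, \emph{Machine Learning} 21 (1995).

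\bibitem{GZ} V.~Guedj and A.~Zeriahi, \emph{Degenerate Complex Monge--Amp\`ere Equations}, European Mathematical Society, 2017.

\bibitem{HT} A.~Hannukainen and V.~Toresen, A priori error analysis for one-parameter Lagrange and POD reduced order methods, arXiv:2609.34865.

\bibitem{Hor} L.~H\"ormander, \emph{Notions of Convexity}, Birkh\"auser, 1994.

\bibitem{HN} F.~Hrobat and Y.~Nakatsukasa, Solving a sequence of eigenvalue problems using snapshot and row subsampling, arXiv:2610.19326.

\bibitem{KV} M.~Kahlbacher and S.~Volkwein, Galerkin proper orthogonal decomposition methods for parameter dependent elliptic systems, \emph{Discuss. Math. Differ. Incl. Control Optim.} 27 (2007).

\bibitem{Kli} M.~Klimek, \emph{Pluripotential Theory}, Oxford University Press, 1991.

\bibitem{Landau} H.~J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967).

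\bibitem{Lev} N.~Levenberg, Approximation in $\CC^N$, \emph{Surv. Approx. Theory} 2 (2006).

\bibitem{LWZ} Y.~Li, Y.~Wang and G.~Zhang, A stabilized empirical interpolation method, arXiv:2612.41339.

\bibitem{MPT} Y.~Maday, A.~T. Patera and G.~Turinici, Global a priori convergence theory for reduced-basis approximations of single-parameter symmetric coercive elliptic partial differential equations, \emph{C. R. Math.} 335 (2002).

\bibitem{NJZ} A.~Narayan, J.~D. Jakeman and T.~Zhou, A Christoffel function weighted least squares algorithm for collocation approximations, \emph{Math. Comp.} 86 (2017).

\bibitem{NU} S.~Neumayer and T.~Ullrich, A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling, arXiv:2609.15556.

\bibitem{Niv} S.~Nivoche, Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the $\varepsilon$-entropy, \emph{Invent. Math.} 158 (2004).

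\bibitem{Rich} R.~Richberg, Stetige streng pseudokonvexe Funktionen, \emph{Math. Ann.} 175 (1968).

\bibitem{Zak} V.~Zakharyuta, Kolmogorov problem on widths asymptotics and pluripotential theory, \emph{Contemp. Math.} 481 (2009).

\end{thebibliography}

\appendix

\section{Results from pluripotential theory}\label{sec:app}

Let $\Omega$ be a bounded hyperconvex domain or a biholomorphic image of one. A set is pluripolar if it lies in $\{u=-\infty\}$ for some psh function $u\not\equiv-\infty$.

\begin{description}
\item[(A1)] A sequence of psh functions that is locally uniformly bounded above has a subsequence that either tends to $-\infty$ locally uniformly or converges in $\Lloc$ to a psh function. If $u_N\to u$ in $\Lloc$, then $\limsup u_N=u$ outside a pluripolar set, and
\[
\limsup\max_K(u_N-\psi)\le\max_K(u-\psi)
\]
for compact $K$ and continuous $\psi$. See \cite[Sec.~3.2]{Hor} and \cite{BT}.

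\item[(A2)] For locally bounded psh $u$, the Radon measure $\MA(u)$ vanishes on pluripolar sets. Among such functions, $\MA$ is weakly continuous under decreasing limits and under locally uniform limits. If $u\le v$, then $\MA(v)\ge\mathbf 1_{\{u=v\}}\MA(u)$. See \cite{BT} and \cite[Ch.~3]{GZ}.

\item[(A3)] Let $u,v\le0$ be bounded and psh, with $u\to0$ at the boundary. Then $\MA(v)(\{u<v\})\le\MA(u)(\{u<v\})$. If the right-hand side is zero, then $v\le u$. See \cite[Sec.~4]{BT}.

\item[(A4)] The class $\mathcal E_0$ consists of the bounded psh functions that tend to zero at the boundary and have finite mass. Every psh $u\le0$ is a decreasing limit of continuous functions in $\mathcal E_0$ \cite[Thm.~2.1]{Ceg}. Each of these is a uniform limit of smooth strictly psh nonpositive functions \cite{Rich}.

The class $\mathcal F$ consists of the psh limits of decreasing sequences $u_j\in\mathcal E_0$ with bounded masses. For $u\in\mathcal F$, the measure $\MA(u)$ is the weak limit of $\MA(u_j)$, and also of $\MA(\max(u,-\tau))$ as $\tau\to\infty$. If $u\in\mathcal F$ and $u\le v\le0$ with $v$ psh, then $v\in\mathcal F$ and
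\[
\int(-g)\MA(v)\le\int(-g)\MA(u)
\]
for every bounded psh $g\le0$. In particular, $\mass(v)\le\mass(u)$. See \cite[Secs.~4--5]{Ceg}.

\item[(A5)] Every finite positive measure that vanishes on pluripolar sets equals $\MA(\phi)$ for exactly one $\phi\in\mathcal F$. See \cite[Lemma~5.14]{Ceg}.

\item[(A6)] For $u_0,\dots,u_p\in\mathcal E_0$, the integral $\int u_0\,dd^cu_1\wedge\dots\wedge dd^cu_p$ is symmetric in its arguments, and
\[
\int dd^cu_1\wedge\dots\wedge dd^cu_p\le\prod_{j=1}^p\mass(u_j)^{1/p}.
\]
See \cite[Sec.~3 and Cor.~5.6]{Ceg}.

\item[(A7)] Let $K\subset\Omega\cap\R^p$ be a finite union of nondegenerate closed boxes. The relative extremal function
\[
h_K=\sup\{u\text{ psh on }\Omega:\ u\le0,\ u\le-1\text{ on }K\}
\]
is continuous, belongs to $\mathcal E_0$, and equals its minimum $-1$ on $K$. The measure $\MA(h_K)$ is supported in $K$, and its mass is denoted by $\capa(K)$. The Siciak extremal function $G_K\ge0$ is continuous and psh on $\CC^p$, and vanishes exactly on $K$. For the cube,
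\[
G_Y(z)=\max_j\log\Big|z_j+\sqrt{z_j^2-1}\Big|,\qquad\MA(G_Y)=\mu_{\rm Ch}.
\]
The relative extremal function of $Y$ in $\{G_Y<\varepsilon\}$ is $G_Y/\varepsilon-1$. See \cite[Chs.~4--5]{Kli} and \cite{BT86}. By (A2), Lebesgue measure on $Y$ therefore vanishes on pluripolar sets.
\end{description}

The last two lemmas are also known. The first is due to Cegrell, and the second is the leading term of the Bergman kernel asymptotics. We recall the arguments in the form needed here.

\begin{lemma}\label{lem:measure}
Let $v_N\to v$ in $\Lloc(\Omega)$, where all the functions are psh and locally uniformly bounded. Let $\nu$ be a finite measure with compact support in $\Omega$ that vanishes on pluripolar sets. Then $v_N\to v$ in $L^1(\nu)$.
\end{lemma}

\begin{proof}
Let $g$ be a weak limit of a subsequence in $L^2(\nu)$. By Mazur's lemma, suitable convex combinations of its tails converge to $g$ $\nu$-almost everywhere. They are psh and converge to $v$ in $\Lloc$, so (A1) gives $g=v$ $\nu$-almost everywhere. Hence $\int v_N\,d\nu\to\int v\,d\nu$. The same holds for $\max(v_N,v)$. Now use $|v_N-v|=2\max(v_N,v)-v_N-v$.
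\end{proof}

\begin{lemma}\label{lem:bergman}
Let $\psi$ be smooth and strictly psh on a bounded pseudoconvex domain $U$. Let $(f_j)$ be an orthonormal basis of the holomorphic functions with finite norm $\|f\|_k^2=\int_U|f|^2e^{-2k\psi}$, and put
\[
b_k=\sum_j|f_j|^2e^{-2k\psi}=\sup_{\|f\|_k\le1}|f|^2e^{-2k\psi}.
\]
As $k\to\infty$, the functions $p!\,k^{-p}b_k$ are locally uniformly bounded and converge pointwise to $p!\,(2/\pi)^p\det(\psi_{j\bar l})$, which is the density of $\MA(\psi)$.
\end{lemma}

\begin{proof}
Near a point $a$, write $\psi=\operatorname{Re}P+\mathcal L(z-a)+o(|z-a|^2)$, where $P$ is a holomorphic polynomial and $\mathcal L$ is the Levi form. Apply the submean inequality to $|fe^{-kP}|^2$ on a small ball around $a$, with the weight $e^{-2k(1+\varepsilon)\mathcal L(z-a)}$. This gives the local uniform bound and, as $\varepsilon\to0$, the upper limit.

For the lower limit, multiply $e^{kP}$ by a cutoff that equals one near $a$ and has small support. By Laplace's method, the squared norm of the product is $(1+o(1))(\pi/2k)^p/\det(\psi_{j\bar l}(a))$. Its $\bar\partial$-derivative has exponentially small weighted norm. H\"ormander's estimate \cite[Sec.~4.2]{Hor} gives an exponentially small correction that makes the product holomorphic. The correction is holomorphic near $a$, so its weighted value at $a$ is exponentially small by the submean inequality.
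\end{proof}

\end{document}
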